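# CLASSICAL QUADRATURE RULES AS BAYESIAN ONES: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Karvonen and Särkkä determined exactly when Bayesian quadrature with an orthogonal polynomial kernel reproduces a given classical quadrature rule. We prove their theorem in a few lines by inserting the classical weights into the linear system that defines the Bayesian ones. No reproducing kernel Hilbert space, worst-case error or optimality property is needed. The argument works unchanged in several dimensions. It also shows that the orthogonality assumption, which was conjectured to be superfluous, cannot be dropped.

***Index Terms*—** Bayesian quadrature, classical quadrature, orthogonal polynomials, polynomial kernels

## 1. INTRODUCTION

A classical quadrature rule takes its weights from the requirement that polynomials of low degree be integrated exactly. In Bayesian quadrature (BQ) [1, 2] the integrand is given a Gaussian process prior, and the weights are those of the posterior mean of the integral. It is natural to ask for which priors the two constructions agree.

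Särkkä *et al.* [3] obtained several rules used in non-linear filtering from priors with polynomial covariance kernels. Karvonen and Särkkä [4, Theorem 4] then settled the univariate question for kernels formed from the first $p$ orthogonal polynomials: an $n$-point classical rule of degree $m-1$ is recovered precisely when $n\le p\le m$, and the posterior variance of the integral then vanishes. Their proof, the only one of the full equivalence known to us, passes through the interpretation of Bayesian quadrature as worst-case optimal integration in a reproducing kernel Hilbert space (RKHS). Roustant *et al.* [5, Proposition 7] also use worst-case errors to prove a related result for a non-polynomial basis.

In this article we prove the theorem of Karvonen and Särkkä, stated as Theorem 2 in Section 3, directly from the definitions. Both implications are read off from one identity, Equation (4). The later sections are not needed for the proof. Section 4 records the multivariate version, and Section 5 disproves the conjecture in [4] that the theorem holds without orthogonality.

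## 2. THE TWO TYPES OF QUADRATURE

Let $\mu$ be a probability measure on $\Omega\subset\mathbb{R}$ with finite moments and infinite support, and write $\mu(f)=\int_\Omega f\,\mathrm{d}\mu$. Fix $n\ge1$ distinct *nodes* $\mathcal{X}=\{x_1,\dots,x_n\}\subset\Omega$, and let $f(\mathcal{X})$ be the column vector with entries $f(x_j)$. The quadrature rule with *weights* $\mathbf{w}\in\mathbb{R}^n$ is

$$Q(f)=\sum_{j=1}^n w_jf(x_j)=\mathbf{w}^\mathsf{T}f(\mathcal{X}).$$

It is *exact* for $f$ if $Q(f)=\mu(f)$. The definitions below agree with those of [4].

### 2.1. Classical rules

Let $\mathbb{P}_r$ denote the polynomials of degree at most $r$.

**Definition 1.** A rule has *degree* $m-1$ if it is exact on $\mathbb{P}_{m-1}$ but not on $\mathbb{P}_m$. It is *classical* if $m\ge n$.

In particular, a classical rule is exact for constants, so its weights sum to one.

The *orthogonal polynomials* $\varphi_0,\varphi_1,\dots$ satisfy $\deg\varphi_i=i$ and $\mu(\varphi_i\varphi_j)=0$ for $i\ne j$. Their normalisation is arbitrary. As $\varphi_0$ is a non-zero constant, orthogonality to it means that

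$$\mu(\varphi_i)=0\quad\text{for } i\ge1. \tag{1}$$

### 2.2. Bayesian rules

For a covariance kernel $k$, define the *kernel matrix* by $[\mathbf{K}]_{jl}=k(x_j,x_l)$ and the *kernel mean* by $k_\mu(x)=\mu(k(x,\cdot))$. The *Bayesian quadrature rule* $Q_{\mathrm{BQ}}$ is defined when $\mathbf{K}$ is non-singular. Its weights and its posterior integral variance are given by

$$\mathbf{K}\mathbf{w}_{\mathrm{BQ}}=k_\mu(\mathcal{X}),\qquad V_{\mathrm{BQ}}=\mu(k_\mu)-\mathbf{w}_{\mathrm{BQ}}^\mathsf{T}k_\mu(\mathcal{X}). \tag{2}$$

If $f$ is a centred Gaussian process with covariance $k$, then $Q_{\mathrm{BQ}}(f)$ and $V_{\mathrm{BQ}}$ are the mean and variance of $\mu(f)$ given $f(\mathcal{X})$. Two rules *coincide* if their nodes and weights are equal.

## 3. COINCIDENCE OF THE RULES VIA SUBSTITUTION

The kernels in question are

$$k^p(x,x')=\sum_{i=0}^{p-1}\varphi_i(x)\varphi_i(x'). \tag{3}$$

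Their kernel matrix is $\mathbf{K}=\sum_{i=0}^{p-1}\varphi_i(\mathcal{X})\varphi_i(\mathcal{X})^\mathsf{T}$.

We first check, in the usual way, that *the Bayesian rule is defined if and only if $p\ge n$*. If $p<n$, then $\operatorname{rank}\mathbf{K}\le p<n$. If $p\ge n$ and $\mathbf{K}\mathbf{v}=\mathbf{0}$, then $\sum_i(\mathbf{v}^\mathsf{T}\varphi_i(\mathcal{X}))^2=\mathbf{v}^\mathsf{T}\mathbf{K}\mathbf{v}=0$, so $\mathbf{v}^\mathsf{T}g(\mathcal{X})=0$ for all $g\in\mathbb{P}_{p-1}$. Taking $g(x)=\prod_{l\ne j}(x-x_l)$ gives $v_j=0$ for each $j$. This check does not use orthogonality.

**Theorem 2** (Karvonen and Särkkä)**.** *Let $\varphi_0,\dots,\varphi_{p-1}$ be the orthogonal polynomials and $Q$ an $n$-point classical rule of degree $m-1$. The Bayesian rule with the kernel $k^p$ and the nodes of $Q$ is defined and coincides with $Q$ if and only if $n\le p\le m$. In that case $V_{\mathrm{BQ}}=0$.*

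*Proof.* By the above we may assume $p\ge n$. The rules then coincide exactly when the weights $\mathbf{w}$ of $Q$ satisfy $\mathbf{K}\mathbf{w}=k_\mu(\mathcal{X})$.

By (1), the kernel mean is the constant $\varphi_0^2$. Since the weights sum to one, $k_\mu(\mathcal{X})$ is the term $i=0$ of $\mathbf{K}\mathbf{w}=\sum_{i=0}^{p-1}Q(\varphi_i)\varphi_i(\mathcal{X})$. Hence

$$\mathbf{K}\mathbf{w}-k_\mu(\mathcal{X})=\sum_{i=1}^{p-1}Q(\varphi_i)\,\varphi_i(\mathcal{X}). \tag{4}$$

If $p\le m$, each coefficient on the right is $Q(\varphi_i)=\mu(\varphi_i)=0$, so the rules coincide.

Conversely, if the rules coincide, multiplying (4) by $\mathbf{w}^\mathsf{T}$ gives

$$0=\sum_{i=1}^{p-1}Q(\varphi_i)^2.$$

Thus $Q(\varphi_i)=0=\mu(\varphi_i)$ for $1\le i<p$. Being exact for constants too, $Q$ is exact on $\mathbb{P}_{p-1}$, and so $p\le m$.

Finally, when the rules coincide, (2) reads $V_{\mathrm{BQ}}=\varphi_0^2\,(1-\sum_jw_j)=0$. □

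For comparison, the proof in [4] identifies the RKHS of $k^p$ and its inner product. It then invokes two general theorems: that the Bayesian weights minimise the worst-case error, and that the minimum equals $\sqrt{V_{\mathrm{BQ}}}$. Necessity is obtained by contradiction from two evaluations of the variance, one of which uses (1). We have kept this use of (1), and multiplication by $\mathbf{w}^\mathsf{T}$ replaces the two evaluations. The Hilbert space and both general theorems are no longer needed, and the variance plays no part in the equivalence.

There is also a statistical reason for the theorem. Write the prior as a polynomial with random coefficients, as in [3]: $f=\sum_{i=0}^{p-1}\xi_i\varphi_i$ with independent standard normal $\xi_i$. Then $\mu(f)=\xi_0\varphi_0$ and

$$Q(f)=\mu(f)+\sum_{i=1}^{p-1}Q(\varphi_i)\,\xi_i,$$

so the classical estimate is the true integral plus independent noise. For $p\le m$ there is no noise, and the data determine the integral. For $p>m$ the estimate has larger variance than $\mu(f)$, which no conditional expectation of $\mu(f)$ can have. Necessity is thus an instance of the well-known fact that an unbiased posterior mean must be free of error (see e.g. [6]).

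Corollary 5 of [4] follows as well. Recall that exactly one $n$-point rule is exact on $\mathbb{P}_{2n-1}$. This is the *Gaussian rule*, and its degree is $2n-1$ [7, Section 1.4]. We assume that its nodes lie in $\Omega$, as they do when $\Omega$ is an interval.

**Corollary 3.** *For the orthogonal polynomial kernel $k^{2n}$, the Gaussian rule is the only $n$-point Bayesian rule of minimal variance.*

*Proof.* By Theorem 2 the Gaussian rule is a Bayesian rule with zero variance. The weights of any Bayesian rule with zero variance sum to one, by (2) and $k_\mu=\varphi_0^2$. No other property of the weights was used to derive (4), so the same multiplication shows that such a rule is exact on $\mathbb{P}_{2n-1}$. □

## 4. ON CUBATURE AND OTHER BASES

The computation in Section 3 uses only that one basis function is constant and the others have zero integral. It therefore applies to cubature rules and to non-polynomial kernels.

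**Theorem 4.** *Let $(\Omega,\mu)$ be any probability space, $\varphi_0$ a non-zero constant, and $\varphi_1,\dots,\varphi_{p-1}$ integrable functions with zero integral. Let $Q$ be a rule whose weights sum to one and at whose nodes the kernel (3) has a non-singular kernel matrix. The Bayesian rule at these nodes coincides with $Q$ if and only if $Q$ is exact for every $\varphi_i$. In that case $V_{\mathrm{BQ}}=0$.*

*Proof.* Again $k_\mu=\varphi_0^2$ and (4) holds. The right-hand side of (4) vanishes if $Q(\varphi_i)=0$ for all $i\ge1$, and multiplication by $\mathbf{w}^\mathsf{T}$ gives the converse. The variance is then $\varphi_0^2(1-\sum_jw_j)=0$. □

For multivariate polynomial kernels, a sufficient condition for coincidence is given in [4, Theorem 6]. Theorem 4 supplies a converse when the basis consists of orthogonal polynomials.

## 5. SOME COUNTEREXAMPLES

Karvonen and Särkkä expected Theorem 2 to hold for all polynomials with $\deg\varphi_i=i$, orthogonal or not [4, Sections 3 and 6]. For such a basis $k_\mu=\sum_{i=0}^{p-1}\mu(\varphi_i)\varphi_i$, and (4) becomes

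$$\mathbf{K}\mathbf{w}-k_\mu(\mathcal{X})=\sum_{i=0}^{p-1}\big[Q(\varphi_i)-\mu(\varphi_i)\big]\varphi_i(\mathcal{X}). \tag{5}$$

The condition $n\le p\le m$ is therefore still sufficient. Necessity, however, can fail for every classical rule.

**Proposition 5.** *Let $Q$ be an $n$-point classical rule of degree $m-1$, and let $p>m$. There are polynomials with $\deg\varphi_i=i$ for which the Bayesian rule with the kernel (3) coincides with $Q$ and has $V_{\mathrm{BQ}}>0$.*

*Proof.* Since $m\ge n$, we may set

$$\varphi_i(x)=x^i\quad(i<m),\qquad \varphi_i(x)=x^{i-n}\prod_{j=1}^n(x-x_j)\quad(i\ge m).$$

The Bayesian rule is defined because $p\ge n$. In (5) the bracket vanishes for $i<m$ and the vector $\varphi_i(\mathcal{X})$ vanishes for $i\ge m$, so the rules coincide. By (2),

$$V_{\mathrm{BQ}}=\sum_{i=0}^{p-1}\mu(\varphi_i)\big[\mu(\varphi_i)-Q(\varphi_i)\big]=\sum_{i=m}^{p-1}\mu(\varphi_i)^2.$$

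As $Q$ is exact on $\mathbb{P}_{m-1}$ but not on $\mathbb{P}_m$, we have $\mu(\varphi_m)\ne Q(\varphi_m)=0$. The sum is therefore positive. □

For the smallest example, take the uniform probability measure on $[-1,1]$ and the midpoint rule $Q(f)=f(0)$, so that $n=1$ and $m=2$. Let $p=3$. The normalised Legendre polynomials give $\mathbf{K}=9/4$ and $k_\mu=1$. The Bayesian weight is $4/9$, and the rules differ, as Theorem 2 requires. The monomials $1,x,x^2$ give $\mathbf{K}=1$ and $k_\mu(x)=1+x^2/3$. The weight is now $1$, so the midpoint rule is recovered, with $V_{\mathrm{BQ}}=1/9$.

The device of adding a basis function that vanishes at the data, so as to create variance without moving the mean, was used for differential equation solvers by Teymur *et al.* [8]. The Bayes–Sard method [9] is another way of attaching a positive variance to a classical rule.

## 6. CONCLUSIONS AND DISCUSSION

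We have proved the theorem of Karvonen and Särkkä in full by computing the residual of the classical weights in the Bayesian linear system. The same computation answers some of the questions raised in [4]:

— Orthogonality is needed only in the weak form (1), but the theorem is false if it is omitted altogether.

— Once the kernel matrix is non-singular, neither the dimension of the domain nor the polynomial form of the basis matters.
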